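\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{nosep,label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dmin}{\Delta_{\min}}

\title{Optimal Gap-Dependent Regret for Stochastic Decision-Theoretic Online Learning under Every Privacy Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning with $K$ actions, i.i.d.\ losses, full information and event-level privacy.
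Cesari and Colomboni \cite{cc} showed that the optimal regret under pure $\varepsilon$-differential privacy is of order $\log K/\dmin+\log K/\varepsilon$.
We replace pure privacy by an arbitrary privacy curve, which covers every $f$-DP requirement, and the minimum gap by the whole profile of gaps.
For every curve, profile and horizon we determine the minimax regret up to universal constants.
For instance, under $(\varepsilon,\delta)$-differential privacy with $2\delta\le\varepsilon\le1$, the optimal horizon-free rate in terms of the minimum gap is
\[
 \frac{\log K}{\dmin}+\min\left\{\frac{\log K}{\varepsilon},\ \frac{\log K}{\dmin^2}+\frac{\log(\varepsilon/\delta)}{\varepsilon\dmin}\right\}.
\]
The algorithm knows neither the gaps nor the horizon.
It runs a margin-adaptive selector, built from the privacy curve, on blocks of doubling length.
The lower bounds use independent Bernoulli losses and hide the best action inside a fingerprinting instance.
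\end{abstract}

\section{Introduction}

In stochastic decision-theoretic online learning (DTOL) \cite{fs}, a learner repeatedly picks one of $K$ actions and then sees an i.i.d.\ vector containing the losses of all of them.
If the best action leads by $\dmin$, the best possible regret without privacy is of order $\log K/\dmin$ \cite{kot,mg}.
Hu and Mehta \cite{hm} asked what pure $\varepsilon$-differential privacy (DP) adds to this.
Cesari and Colomboni \cite{cc} answered by proving
\begin{equation}\label{eq:cc}
 \Reg_T\le1000\left(\frac{\log K}{\dmin}+\frac{\log K}{\varepsilon}\right),
\end{equation}
which matches the lower bound of \cite{hu}.

The bound \eqref{eq:cc} concerns one notion of privacy and uses one of the $K-1$ gaps.
Under approximate or Gaussian privacy, a clear winner can be released at a cost far below $\log K/\varepsilon$, so the gaps should affect the privacy term too.
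We determine how they do.

We describe a privacy requirement by a concave function $\psi$: changing one loss vector may raise the probability of an event from $p$ to at most $p+\psi(p)$.
In terms of the minimum gap, the optimal horizon-free regret turns out to be of order
\begin{equation}\label{eq:intro}
 \frac{\log K}{\dmin}+\min\left\{\frac{\log K}{\psi(1)},\ \frac{\log K}{\dmin^2}+\frac1{\dmin}\int_{1/K}^1\frac{dp}{\psi(p)}\right\}.
\end{equation}
The choice $\psi(p)=(e^\varepsilon-1)p$ gives back the rate in \eqref{eq:cc}.

The upper bound rests on a new selector.
It gives each action a smoothed inverse rank that varies no faster than $\psi$ allows, and it uses powers of these numbers as prior weights in a softmax.
The lower bound plants the best action among decoys and draws all other means from a fingerprinting prior.
Until the learner can either find the planted action or defeat the fingerprinting argument, it loses a constant per round.

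\paragraph{Contributions.}
Theorem~\ref{thm:main} gives matching upper and lower bounds for every privacy curve, gap profile and horizon.
Under pure DP it sharpens \eqref{eq:cc} to $O(\sum_{j\ge2}1/(j\Delta_j)+\log K/\varepsilon)$.
It also gives the optimal rates under approximate, Gaussian and zero-concentrated privacy, for which we know of no earlier tight gap-dependent bounds.

\section{Related Work}

\paragraph{Decision-theoretic online learning.}
The model is due to Freund and Schapire \cite{fs}.
For i.i.d.\ losses, Follow-The-Leader and Hedge with a decreasing learning rate are both optimal in terms of $\dmin$ \cite{kot,mg}.

\paragraph{Differential privacy and private selection.}
Differential privacy \cite{dmns} has been relaxed to zero-concentrated DP (zCDP) \cite{bs} and to $f$-DP, which includes Gaussian DP \cite{drs}.
The basic selection tool is the exponential mechanism \cite{mt}.
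Approximate DP allows a stable winner to be released more cheaply \cite{dl,ts}.
The closest precursor of our selector is the large margin mechanism of Chaudhuri, Hsu and Song \cite{chs}.
Under $(\varepsilon,\delta)$-DP, it finds the number of near-optimal items by a sparse-vector search and runs the exponential mechanism on those items.
We borrow this architecture.
The GAP-MAX algorithm \cite{bdrs,bksw} exploits margins under concentrated privacy.
Letting a probability grow as fast as a privacy constraint permits is the idea behind optimal partition selection \cite{dvgm} and canonical noise distributions \cite{av}.

\paragraph{Lower bounds for private selection.}
Steinke and Ullman \cite{su} proved tight lower bounds for selection by fingerprinting \cite{buv} with Beta priors; see \cite{nss} for recent refinements.
Lemma~\ref{lem:fp} adapts their argument to a clipped prior.
Those bounds concern selection without a gap promise, and respecting such a promise is the main difficulty here.
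Lemma~\ref{lem:hidden} combines coupling with group privacy, as in \cite{kv}.

\paragraph{Private stochastic online learning.}
Hu et al.\ \cite{hu} and Asi et al.\ \cite{afkt} used doubling blocks with one private selection per block, and obtained a privacy term $\log K\log T/\varepsilon$.
Wu and Wang \cite{ww} obtained $\log^2K/\varepsilon$.
Cesari and Colomboni \cite{cc} reached $\log K/\varepsilon$ through random block prefixes and a telescoping softmax potential.
Recent small-loss bounds \cite{ly} address adversarial losses and are not gap-dependent.

\paragraph{This work.}
We keep the blocks of \cite{hu,afkt} and the telescoping potential of \cite{cc}.
The new elements are the selector for a general curve, the lower-bound construction, and the resulting rate.

\section{Model}

Let $K\ge2$, and let $X_1,X_2,\ldots$ be i.i.d.\ vectors in $[0,1]^K$, with any dependence among coordinates.
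In round $t$ the learner picks $I_t\in[K]$ as a randomized function of $X_1,\ldots,X_{t-1}$.
Put $\mu_j=\E X_{1,j}$, and label the actions so that the gaps $\Delta_j=\mu_j-\min_i\mu_i$ satisfy $0=\Delta_1\le\Delta_2\le\cdots\le\Delta_K$.
The learner does not know this labeling, and ties are allowed.
We call $\Delta=(\Delta_2,\ldots,\Delta_K)$ the \emph{gap profile} and write $\dmin=\Delta_2$.
The regret is $\Reg_T=\sum_{t\le T}\E\Delta_{I_t}$.

\begin{definition}[Event-level privacy with a curve]
A privacy curve is a concave nondecreasing function $\psi:[0,1]\to[0,\infty)$ with $\psi(1)>0$.
An algorithm is $\psi$-private if, for all $t$, the laws $P,P'$ of $(I_1,\ldots,I_t)$ on any two fixed loss sequences that differ in one vector satisfy
\[
 P(S)\le P'(S)+\psi(P'(S))\qquad\text{for all }S\subseteq[K]^t.
\]
\end{definition}

Thus $(\varepsilon,\delta)$-DP is the case $\psi(p)=(e^\varepsilon-1)p+\delta$.
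Any $f$-DP requirement is equivalent to a family of $(\varepsilon,\delta)$ requirements \cite[Section~2]{drs}, and hence to $\psi$-privacy for the infimum of the corresponding affine functions.
The condition $\psi(1)>0$ excludes only perfect privacy.

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\section{Algorithm and Main Result}

Given a curve $\psi$, define for $x\ge1$ and $a>0$
\[
 \tau=\psi(1),\qquad N(x)=\int_{1/x}^1\frac{dp}{\psi(p)},\qquad H(x,a)=\frac{\log x}{a^2}+\frac{N(x)}a.
\]

\paragraph{The selector.}
Let $z\in\mathbb R^K$ have sorted entries $z_{(1)}\le\cdots\le z_{(K)}$.
Define the smoothed inverse ranks $\sigma_j\in[1/K,1]$ and the thresholds $y_1,\ldots,y_{K-1}$ by
\[
 N(1/\sigma_j)=\max_{i\in[K]}\bigl\{N(i)-(z_{(i)}-z_j)_+\bigr\},\qquad
 y_k=\min_{i>k}\bigl\{z_{(i)}-N(i)\bigr\}.
\]
The maximum lies in $[0,N(K)]$, so $\sigma_j$ is well defined.
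For $k<K$ and $j\in[K]$ put
\[
 s_{k,j}=\min\{\sigma_j,1/k\},\qquad W_{k,j}=s_{k,j}^4\,e^{\tau(y_k-z_j)},\qquad
 Z_0=1,\quad Z_k=Z_{k-1}+\sum_jW_{k,j}.
\]
With $Q_j=e^{-\tau z_j}/\sum_ie^{-\tau z_i}$, the selector outputs $j$ with probability
\begin{equation}\label{eq:sel}
 P_j(z)=\sum_{k=1}^{K-1}\frac{W_{k,j}}{Z_{k-1}Z_k}+\frac{Q_j}{Z_{K-1}}.
\end{equation}
Level $k$ of this sum has total mass $1/Z_{k-1}-1/Z_k$, so the probabilities add up to one.

\paragraph{The algorithm.}
Let $b=1/111$, and build the selector from the curve $\bar\psi(p)=\min\{\psi(p),p\}$.
For $r\ge0$, play a single action $A_r$ on the block $B_r=\{2^r,\ldots,2^{r+1}-1\}$.
Take $A_0$ uniform, and draw $A_{r+1}$ from $P(b\sum_{t\in B_r}X_t)$ with fresh randomness.

\paragraph{The rate.}
For a profile $0\le d_2\le\cdots\le d_K\le1$, set $d_{K+1}=1$ and
\begin{align*}
 \cS_T(d)&=\sum_{j=2}^K\frac{w_j}j,\qquad w_j=\min\left\{\frac1{d_j},\sqrt{\frac T{\log j}}\right\},\\
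 \cV(d,\psi)&=\min_{k\in[K]:\,d_{k+1}>0}\left\{\frac{\log k}{\tau d_{k+1}}+\max_{k<j\le K}H(j,d_j)\right\},\\
 R_T(d,\psi)&=\min\{T,\ \cS_T(d)+\cV(d,\psi)\}.
\end{align*}
Here $1/0=\infty$ and an empty maximum is $0$, so $k=K$ gives $\cV\le\log K/\tau$.

\begin{theorem}[Optimal regret for every curve and profile]\label{thm:main}
There are universal constants $C,c>0$ such that the following hold for all $K\ge2$, all $T\ge1$ and all privacy curves $\psi$.
\begin{enumerate}
\item The algorithm above is $\psi$-private, and on every i.i.d.\ loss process it satisfies
\[
 \Reg_T\le C\,R_T(\Delta,\psi).
\]
\item Let $0<d_2\le\cdots\le d_K\le1/4$. For every $\psi$-private algorithm, even one that knows $d$ and $T$, there is an instance with independent Bernoulli coordinates such that $\Delta_j\ge d_j$ for all $j\ge2$ and
\[
 \Reg_T\ge c\,R_T(d,\psi).
\]
\end{enumerate}
\end{theorem}

Since $R_T(d,\psi)$ is nonincreasing in each $d_j$, it is the order of the minimax regret over instances whose profile is at least $d$.

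\begin{corollary}[Pure privacy]\label{cor:pure}
Under $\varepsilon$-DP with a unique best action, the algorithm satisfies, for all $T$,
\[
 \Reg_T\le C\left(\sum_{j=2}^K\frac1{j\Delta_j}+\frac{\log K}\varepsilon\right).
\]
\end{corollary}

\begin{corollary}[Matching rates in the minimum gap]\label{cor:flat}
Let $0<a\le1/4$.
The minimax regret over instances with $\dmin\ge a$ is of order
\[
 \min\left\{T,\ \min\left\{\frac{\log K}a,\sqrt{T\log K}\right\}+V\right\},
\]
where:
\begin{enumerate}
\item under $\psi$-privacy, $V=\min\bigl\{\frac{\log K}\tau,\ \frac{\log K}{a^2}+\frac{N(K)}a\bigr\}$;
\item under $(\varepsilon,\delta)$-DP with $0<2\delta\le\varepsilon\le1$, $V=\min\bigl\{\frac{\log K}\varepsilon,\ \frac{\log K}{a^2}+\frac{\log(\varepsilon/\delta)}{\varepsilon a}\bigr\}$;
\item under $\rho$-zCDP or $\sqrt{2\rho}$-Gaussian DP with $0<\rho\le1$, $V=\min\bigl\{\frac{\log K}{\sqrt\rho},\ \frac{\log K}{a^2}+\frac{\sqrt{\log K}}{a\sqrt\rho}\bigr\}$.
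\end{enumerate}
\end{corollary}

\begin{remark}[Relation to \cite{cc}]
As $\sum_{j=2}^K1/j\le\log K$, Corollary~\ref{cor:pure} implies \eqref{eq:cc} up to the value of the constant, which we do not track.
It can be smaller by a factor $\log K$: if $\Delta_3\ge1/4$, its first term is $O(1/\dmin+\log K)$.
Relaxing pure privacy gives a separate gain.
For $\dmin=1/4$, $\varepsilon=1/\log K$ and $\delta=\varepsilon^{10}$, the optimal regret is of order $\log K\log\log K$, against $\log^2K$ for $\delta=0$.
\end{remark}

\section{Proofs}

\subsection{Auxiliary facts}

We use Hoeffding's inequality \cite{hoef} in the following form.
If $D$ is a sum of $n$ independent $[-1,1]$-valued variables, then $\Pb(D\le\E D-x)\le e^{-x^2/(2n)}$ for $x\ge0$.

\begin{lemma}[Privacy curves]\label{lem:curve}\leavevmode
\begin{enumerate}
\item The ratio $\psi(p)/p$ is nonincreasing, and $\tau p\le\psi(p)\le\tau$.
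\item If $2\le y\le x$, then $N(y)\ge1/(2\tau)$ and $H(y,a)\ge\frac{\log y}{\log x}H(x,a)$.
\item $R_T(d,\bar\psi)\le3R_T(d,\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from concavity, monotonicity and $\psi(0)\ge0$.
It gives $N(y)\ge(1-1/y)/\tau$.
It also shows that the integrand in $N(x)=\int_0^{\log x}e^{-s}/\psi(e^{-s})\,ds$ is nonincreasing.
So $N(x)/\log x$ is nonincreasing, which proves (ii).

For (iii), note that $1/\bar\psi(p)\le1/\psi(p)+1/p$.
Passing to $\bar\psi$ therefore adds at most $\log j$ to $N(j)$, and at most doubles $H(j,d_j)$.
It adds at most $\log k/d_{k+1}$ to $\log k/(\tau d_{k+1})$, and this is at most $H(k+1,d_{k+1})$ when $k<K$.
Hence $\cV(d,\bar\psi)\le3\cV(d,\psi)+\log K$.
Finally, $\sum_{j=2}^K1/j\ge\frac12\log K$ gives $2\cS_T(d)\ge w_K\log K\ge\min\{T,\log K\}$.
\end{proof}

Let $j_{-1}=1$ and $j_i=2^{4^i}$ for $i\ge0$. Let $i_K$ be the largest $i$ with $j_i\le K$.

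\begin{lemma}[Condensation]\label{lem:cond}
$\cS_T(d)\asymp\sum_{i=0}^{i_K}4^iw_{j_i}$.
\end{lemma}

\begin{proof}
The sequence $w_j$ is nonincreasing.
Counting dyadic ranges gives $\sum_{j_i\le j<j_{i+1}}1/j\le3\cdot4^i$ and $\sum_{j_{i-1}<j\le j_i}1/j\ge\frac38\,4^i$.
These yield the upper and the lower bound, respectively.
\end{proof}

\subsection{Privacy}\label{sec:priv}

In Sections~\ref{sec:priv}--\ref{sec:block} we write $\psi$ for $\bar\psi$, so that $\psi(p)\le p$.

We begin with two facts about the selector.
If $j$ has position $i$ in the sorted order of $z$, then $N(1/\sigma_j)\ge N(i)$, that is, $\sigma_j\le1/i$.
Hence
\begin{equation}\label{eq:sum}
 \sum_{k,j}s_{k,j}^3\le\sum_{k,i\ge1}\max\{k,i\}^{-3}=\sum_{m\ge1}\frac{2m-1}{m^3}<3.
\end{equation}
If $z_j\le y_k$, then in the definition of $\sigma_j$ the terms with $i>k$ are nonpositive and the others are at most $N(k)$.
Hence
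\begin{equation}\label{eq:cap}
 z_j\le y_k\quad\Longrightarrow\quad s_{k,j}=1/k.
\end{equation}

\begin{lemma}[Privacy of the selector]\label{lem:priv}
Let $\|z-z'\|_\infty\le b$ and $S\subseteq[K]$, and put $p=\sum_{j\in S}P_j(z')$.
Then $\sum_{j\in S}P_j(z)\le p+\psi(p)$.
\end{lemma}

\begin{proof}
We may assume $S\ne\varnothing$, so that $p>0$.
Evaluate the selector at $z'+u(z-z')$ for $u\in[0,1]$, and let $\pi(u)$ be the mass of $S$.
All quantities defining the selector are Lipschitz in $u$.
We work at an interior point where they are all differentiable, which is almost every point, and denote derivatives by dots.

The coordinates, the order statistics and the thresholds move at speed at most $b$.
So $N(1/\sigma_j)$ moves at speed at most $2b$, which means $|\dot\sigma_j|\le2b\,\psi(\sigma_j)$.
Where $s_{k,j}$ equals its maximum $1/k$, its derivative is zero.
Therefore
\[
 |\dot W_{k,j}|\le2b\tau W_{k,j}+8b\,\omega_{k,j}\psi(s_{k,j}),\qquad
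 \omega_{k,j}=s_{k,j}^3\,e^{\tau(y_k-z_j)}\,\I\{s_{k,j}<1/k\}.
\]
By \eqref{eq:cap} we have $\omega_{k,j}\le s_{k,j}^3$, so \eqref{eq:sum} gives $\sum_{k,j}\omega_{k,j}\le3$.
It follows that
\[
 |\dot Z_k|\le2b\tau(Z_k-1)+24b\tau\le24b\tau Z_k.
\]
Also $|\dot Q_j|\le2b\tau Q_j$.
Differentiating \eqref{eq:sel} now gives
\[
 \dot\pi\le50b\tau\pi+24b\sum_{k<K}\sum_{j\in S}\theta_{k,j}\psi(s_{k,j}),\qquad
 \theta_{k,j}=\frac{\omega_{k,j}}{3Z_{k-1}Z_k}.
\]
The weights $\theta_{k,j}$ sum to at most one.
Since $\omega_{k,j}s_{k,j}\le W_{k,j}$, we also have $\sum_k\sum_{j\in S}\theta_{k,j}s_{k,j}\le\pi$.
Jensen's inequality, with any missing weight placed at $0$, bounds the double sum by $\psi(\pi)$.
Together with $\tau\pi\le\psi(\pi)$, this yields
\[
 \dot\pi\le74b\,\psi(\pi)=\tfrac23\psi(\pi).
\]
Let $\kappa=\psi(p)/p\le1$.
Whenever $\pi\ge p$, Lemma~\ref{lem:curve}(i) gives $\dot\pi\le\frac23\kappa\pi$.
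Thus $\pi(1)\le pe^{2\kappa/3}\le p\,2^\kappa\le p(1+\kappa)=p+\psi(p)$.
\end{proof}

\begin{proposition}[Global event-level privacy]\label{prop:priv}
The algorithm is $\psi$-private.
\end{proposition}

\begin{proof}
On a fixed loss sequence the block actions are independent, and they determine the played actions.
Changing one loss vector changes the law of at most one block action, by moving its selector input at most $b$ in supremum norm.
Condition on all other block actions and apply Lemma~\ref{lem:priv} to the corresponding section of the event.
Averaging preserves the inequality, because $p\mapsto p+\psi(p)$ is concave.
\end{proof}

\subsection{Accuracy of the selector}

\begin{lemma}[Comparison and margin]\label{lem:util}\leavevmode
\begin{enumerate}
\item Let $\tilde P$ and $\tilde Q$ be $P(z)$ and $Q$ conditioned on $[k]$. Then $\sum_{j\le k}\tilde P_jz_j\le\sum_{j\le k}\tilde Q_jz_j$.
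\item Let $k<K$ and $\gamma\ge0$. If $z_j\ge z_1+\gamma+N(j)$ for all $j>k$, then $\sum_{j>k}P_j(z)\le4k^4e^{-\tau\gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $z_j\le z_{j'}$, then $\sigma_j\ge\sigma_{j'}$, and so $P_j/Q_j\ge P_{j'}/Q_{j'}$.
Hence $\tilde P_j/\tilde Q_j$ and $z_j$ have nonpositive covariance under $\tilde Q$. This is (i).

For (ii), fix $i>k$.
One of the $i$ smallest coordinates has a label $j\ge i$, so $z_{(i)}\ge z_1+\gamma+N(i)$.
Thus $y_k\ge z_1+\gamma$.
Next, for every $i<K$,
\[
 e^{\tau(y_i-z_1)}\le i^4Z_i.
\]
This is trivial if $y_i<z_1$, and otherwise the left side equals $i^4W_{i,1}$ by \eqref{eq:cap}.
The levels above $k$ and the final softmax therefore have total mass $1/Z_k\le k^4e^{-\tau\gamma}$.
For $i\le k<j$, the same inequality gives
\[
 \frac{W_{i,j}}{Z_{i-1}Z_i}\le s_{i,j}^4\,i^4e^{-\tau(z_j-z_1)}\le s_{i,j}^3\,k^4e^{-\tau\gamma}.
\]
Sum over $i$ and $j$ using \eqref{eq:sum}.
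\end{proof}

\subsection{Cumulative selection error}\label{sec:block}

Let $\cD_T$ be the set of powers of two in $[1,T]$.
Write $P_{n,j}=P_j(b\sum_{t\le n}X_t)$ and $D_{n,j}=\sum_{t\le n}(X_{t,j}-X_{t,1})$.
An action selected from a block of length $n$ is played at most $2n$ times, so
\begin{equation}\label{eq:clock}
 \Reg_T\le1+2\sum_{n\in\cD_T}n\,\E\sum_j\Delta_jP_{n,j}.
\end{equation}
We split the inner sum at an index $k$.

\begin{lemma}[The best $k$ actions]\label{lem:top}
For every $k\in[K]$,
\[
 \sum_{n\in\cD_T}n\,\E\sum_{j\le k}\Delta_jP_{n,j}\lesssim1+\cS_T(\Delta)+\frac{\log k}\tau.
\]
\end{lemma}

\begin{proof}
Let $M_n=\max_{j\in[K]}(n\Delta_j-2D_{n,j})$ and $\eta=b\tau$.
Let $\tilde Q_n$ be the distribution on $[k]$ proportional to $e^{-\eta D_{n,j}}$.
Conditioning $P_n$ on $[k]$ only increases its entries there, so Lemma~\ref{lem:util}(i) gives
\[
 n\sum_{j\le k}\Delta_jP_{n,j}\le2\sum_{j\le k}\tilde Q_{n,j}D_{n,j}+M_n.
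\]

\paragraph{Softmax contribution.}
Put $F_n(\lambda)=\E\log\sum_{j\le k}e^{-\lambda D_{n,j}}$, which is nonnegative because $D_{n,1}=0$.
By Jensen's inequality,
\[
 \frac\eta2\,\E\sum_{j\le k}\tilde Q_{n,j}D_{n,j}\le\E\log\sum_{j\le k}\tilde Q_{n,j}e^{\eta D_{n,j}/2}=F_n(\eta/2)-F_n(\eta).
\]
For even $n$, the vector $D_n/2$ is the average of two vectors distributed as $D_{n/2}$.
Convexity of log-sum-exp gives $F_n(\eta/2)\le F_{n/2}(\eta)$.
So the sum over $n\in\cD_T$ telescopes:
\[
 \sum_{n\in\cD_T}\E\sum_{j\le k}\tilde Q_{n,j}D_{n,j}\le\frac2\eta F_1(\eta/2)\le\frac{2\log k}\eta+1.
\]

\paragraph{Sampling contribution.}
For $0\le i\le i_K$, let $M_{n,i}$ be the maximum of $(n\Delta_j-2D_{n,j})_+$ over the actions with $j_i\le j<j_{i+1}$.
Then $M_n\le\sum_iM_{n,i}$.
Group $i$ has at most $2^\ell$ actions, where $\ell=4^{i+1}$, and their gaps are at least $a=\Delta_{j_i}$.
Hoeffding's inequality, a union bound and $\min\{1,x\}\le x^{1/\ell}$ give, for $u\ge0$,
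\[
 \Pb(M_{n,i}>u)\le\min\bigl\{1,\,2^\ell e^{-(u+na)^2/(8n)}\bigr\}\le2e^{-u^2/(8n\ell)}e^{-na^2/(8\ell)}.
\]
Hence $\E M_{n,i}\lesssim\sqrt{n\ell}\,e^{-na^2/(8\ell)}$.
For any $h\in(0,\infty]$, geometric summation and $e^{-n/h}\le\min\{1,h/n\}$ show that $\sum_{n\in\cD_T}\sqrt n\,e^{-n/h}\lesssim\sqrt{\min\{T,h\}}$.
Therefore
\[
 \sum_{n\in\cD_T}\E M_{n,i}\lesssim\min\{\sqrt{T\ell},\,\ell/a\}\lesssim4^iw_{j_i}.
\]
Summing over $i$ with Lemma~\ref{lem:cond} completes the proof.
\end{proof}

\begin{lemma}[The remaining actions]\label{lem:rest}
Let $k<K$ with $\Delta_{k+1}>0$, and let $v=\frac{\log k}{\tau\Delta_{k+1}}+\max_{j>k}H(j,\Delta_j)$.
Then
\[
 \sum_{n\in\cD_T}n\,\E\sum_{j>k}P_{n,j}\lesssim v.
\]
\end{lemma}

\begin{proof}
The terms with $n<16v/b$ add up to at most $32v/b$.
Fix $n\ge16v/b$, and let $E$ be the event that $D_{n,j}\ge n\Delta_j/2$ for all $j>k$.
Since $\Delta_j^2\ge(\log j)/v$ for these $j$, and $n/(8v)\ge2$,
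\[
 \Pb(E^c)\le\sum_{j>k}e^{-n\Delta_j^2/8}\le\sum_{j\ge2}j^{-n/(8v)}\le3\cdot2^{-n/(8v)}\le3e^{-bn/(8v)}.
\]
We also have $N(j)\le v\Delta_j\le bn\Delta_j/4$ for $j>k$.
So on $E$, Lemma~\ref{lem:util}(ii) applies with $\gamma=bn\Delta_{k+1}/4$.
By Lemma~\ref{lem:curve}(ii),
\[
 v\tau\Delta_{k+1}\ge\log k+\tau N(k+1)\ge\log k+\tfrac12,
\]
and thus $\tau\gamma\ge4\log k+bn/(8v)$.
Altogether $\E\sum_{j>k}P_{n,j}\le7e^{-bn/(8v)}$.
Finally, $\sum_{n\in\cD_T}ne^{-bn/(8v)}\le2\int_0^\infty e^{-bx/(8v)}dx=16v/b$.
\end{proof}

\subsection{Lower bounds}

Now $\psi$ is again an arbitrary curve.
Fix a $\psi$-private algorithm and a profile $d$ as in Theorem~\ref{thm:main}(ii).
In this subsection the actions are not labeled in sorted order.
We write $\Pb_\mu$ for probabilities under independent Bernoulli losses with mean vector $\mu$, and call $\mu$ \emph{admissible} if its sorted gaps are at least $d$.

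Let $J=I_{n+1}$, which is a $\psi$-private function of $X_1,\ldots,X_n$.
Changing one of these vectors moves the law of $J$ by at most $\tau$ in total variation.
For any $x\ge0$, at least $\min\{T,x\}$ of the first $T$ rounds have $n\le x$.

\begin{lemma}[Change of measure]\label{lem:com}
Suppose $\mu$ and $\mu'$ differ in at most two coordinates, by at most $a$ in each, and $\mu'$ lies in $[1/4,3/4]$ in those coordinates.
If $n\le\log x/(96a^2)$, then $\Pb_\mu(J=j)\le x^{1/16}\sqrt{\Pb_{\mu'}(J=j)}$ for every $j$.
\end{lemma}

\begin{proof}
Under $\mu'$, the likelihood ratio of the $n$ observations has second moment at most $(1+16a^2/3)^{2n}\le e^{12na^2}\le x^{1/8}$.
Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}[Statistical term]\label{prop:stat}
Some admissible instance has $\Reg_T\gtrsim\min\{T,\cS_T(d)\}$.
\end{proposition}

\begin{proof}
For $0\le i\le i_K$, put $a_i=1/w_{j_i}$ if $T\ge16\log K$, and $a_i=1/4$ otherwise.
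In both cases $a_i$ is nondecreasing and $d_{j_i}\le a_i\le1/4$.
Assign ranks to the actions by a uniformly random permutation.
Give rank $1$ the mean $1/4$, ranks in $(j_{i-1},j_i]$ the mean $1/4+a_i$, and ranks above $j_{i_K}$ the mean $1/2$.
Every such instance is admissible.

Let $p_j$ be the overall probability that $J$ has rank $j$, and suppose $n\le n_i:=\log j_i/(96a_i^2)$.
Some rank $j'\le j_i$ has $p_{j'}\le1/j_i$.
Exchanging two ranks preserves the law of the permutation.
So Lemma~\ref{lem:com} and Jensen's inequality give $p_j\le j_i^{1/16}\sqrt{p_{j'}}\le j_i^{-7/16}$ for all $j\le j_i$.
The quantity $j_{i-1}j_i^{-7/16}$ equals $2^{-7/16}$ for $i=0$ and is at most $16^{-3/16}$ for $i\ge1$. Both values are below $3/4$.
Thus $J$ has gap at least $a_i$ with probability at least $1/4$.

The average regret is the integral, over $(u,x)\in[0,T)\times[0,1]$, of the probability that the action in round $\lfloor u\rfloor+1$ has gap at least $x$.
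It is therefore at least a quarter of the area of $\bigcup_i[0,\min\{n_i,T\}]\times[0,a_i]$.

If $T<16\log K$, then $n_{i_K}\ge(\log K)/24\ge T/384$, and the area is $\gtrsim T$.
Otherwise $n_i\le T$ for all $i$.
On the corner $(\frac23n_i,n_i]\times(\frac23a_i,a_i]$, the quantity $96ux^2/\log2$ lies in $(4^{i-1},4^i]$, so these corners are disjoint.
Their total area is $\frac19\sum_in_ia_i\asymp\sum_i4^iw_{j_i}\asymp\cS_T(d)$.
\end{proof}

The privacy term needs two more lemmas.

\begin{lemma}[A hidden action]\label{lem:hidden}
Let $\mu^0$ equal $1/2$ on a set $G$ of $g\ge2$ actions.
For $j\in G$, obtain $\mu^j$ by lowering coordinate $j$ to $1/2-a$, where $0<a\le1/4$.
If $n\le H(g,a)/192$, then $\frac1g\sum_{j\in G}\Pb_{\mu^j}(J=j)\le3/4$.
\end{lemma}

\begin{proof}
If $n\le\log g/(96a^2)$, then Lemma~\ref{lem:com} with $\mu'=\mu^0$ and Jensen's inequality bound the average by $g^{1/16}g^{-1/2}<3/4$.

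Otherwise $n\le N(g)/(96a)$.
Couple the samples under $\mu^0$ and $\mu^j$ so that each vector differs with probability $a$.
By Markov's inequality, more than $r=\lfloor N(g)/4\rfloor$ vectors differ with probability at most $1/24$.
The map $\Gamma(p)=\min\{1,p+\psi(p)\}$ is concave and nondecreasing, and so is its $r$-fold iterate $\Gamma^r$.
Apply privacy $r$ times, and then Jensen's inequality over the data and over $j$. This gives
\[
 \frac1g\sum_{j\in G}\Pb_{\mu^j}(J=j)\le\frac1{24}+\frac1g\sum_{j\in G}\Gamma^r\bigl(\Pb_{\mu^0}(J=j)\bigr)\le\frac1{24}+\Gamma^r(1/g).
\]
Since $\psi$ is nondecreasing, $\int_p^{\Gamma(p)}dq/\psi(q)\le1$.
Also $[1/g,5/8]$ covers at least the first quarter of $[1/g,1]$.
Hence
\[
 \int_{1/g}^{\Gamma^r(1/g)}\frac{dq}{\psi(q)}\le r\le\frac{N(g)}4\le\int_{1/g}^{5/8}\frac{dq}{\psi(q)}.
\]
So $\Gamma^r(1/g)\le5/8$, and the average is at most $2/3$.
\end{proof}

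\begin{lemma}[Fingerprinting with a clipped prior]\label{lem:fp}
Let $\beta\ge1$ and $A\subseteq[K]$.
For $j\in A$ let $\mu_j=\max\{1/2,U_j\}$, where the $U_j$ are independent with density $\beta u^{\beta-1}$ on $[0,1]$.
Let the other means be fixed. Then
\[
 \E\bigl[(1-\mu_J)\,\I\{J\in A\}\bigr]\le\frac{1+2n\tau}\beta.
\]
\end{lemma}

\begin{proof}
Fix $j\in A$ and condition on the other means.
Let $q(u)$ be the probability of $J=j$ when $\mu_j=u$.
This is a polynomial in $u$, and differentiating the Bernoulli likelihood gives
\[
 u(1-u)q'(u)=\E\Bigl[\I\{J=j\}\sum_{t\le n}(X_{t,j}-u)\Bigm|\mu_j=u\Bigr].
\]
The function $u^\beta(1-u)\,q(\max\{1/2,u\})$ is absolutely continuous and vanishes at $0$ and $1$.
So its derivative integrates to zero, which reads
\[
 \E\bigl[(\beta(1-U_j)-U_j)\,\I\{J=j\}\bigr]=\sum_{t\le n}\E\bigl[\I\{J=j,\,U_j>1/2\}(\mu_j-X_{t,j})\bigr].
\]
Put $\phi_t(j)=\I\{j\in A,\,U_j>1/2\}(\mu_j-X_{t,j})\in[-1,1]$.
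Summing over $j\in A$ gives
\[
 \beta\,\E\bigl[(1-U_J)\,\I\{J\in A\}\bigr]\le1+\sum_{t\le n}\E\phi_t(J).
\]
Let $J'$ be the output when $X_t$ is replaced by a fresh copy.
Given the $U_j$, it is independent of $X_t$, so $\E\phi_t(J')=0$.
Given also the data and the copy, the laws of $J$ and $J'$ are within total variation $\tau$.
Hence $\E\phi_t(J)\le2\tau$.
To finish, use $\mu_j\ge U_j$.
\end{proof}

\begin{proposition}[Privacy term]\label{prop:low}
Let $V=\cV(d,\psi)$. Some admissible instance has $\Reg_T\gtrsim\min\{T,V\}$.
\end{proposition}

\begin{proof}
Put $\Lambda=\tau V\le\log K$, and suppose first that $\Lambda\le10^6$.
Consider the two deterministic instances in which action $1$, respectively action $2$, has loss $0$ and all others have loss $1$.
Both are admissible, and the two laws of $J$ are within total variation $n\tau$.
So each round with $n\le1/(2\tau)$ has average regret at least $1/4$.
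The total is at least $\frac14\min\{T,1/(2\tau)\}\gtrsim\min\{T,V\}$.

From now on let $\Lambda>10^6$ and $n\le10^{-6}V$.
Let $m\in\{2,\ldots,K\}$ be the largest index with $H(m,d_m)\ge V/2$.
It exists by the choice $k=1$ in the definition of $V$.
For $m\le k<K$, the same definition forces $\log k/(\tau d_{k+1})\ge V/2$, that is,
\begin{equation}\label{eq:growth}
 d_{k+1}\le\frac{2\log k}\Lambda.
\end{equation}

\paragraph{The prior.}
Set $\beta=\Lambda/16$, $\lambda=m^{1/4}/32$ and $\alpha=\lambda2^\beta/(K-1)$.
Since $2^\beta\le K^{1/16}$, we have $\alpha\le1$.
Choose $j^*$ uniformly from $[K]$ and give it the mean $1/2-d_m$.
Put each other action in a set $A$ independently with probability $\alpha$.
Draw the means in $A$ as in Lemma~\ref{lem:fp}, and set all remaining means to $1$.
For $0\le x<1/2$, let $\nu(x)$ count the actions $j\ne j^*$ with $\mu_j\le1/2+x$.
This count is binomial with mean $\lambda(1+2x)^\beta$.

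\paragraph{The instance is usually admissible.}
Every action other than $j^*$ has gap at least $d_m$.
So admissibility can fail only if $\nu(d_{k+1})\ge k$ for some $m\le k<K$.
By \eqref{eq:growth},
\[
 \E\nu(d_{k+1})\le\lambda e^{2\beta d_{k+1}}\le\lambda k^{1/4}\le\sqrt k/32.
\]
A binomial variable $\nu$ satisfies $\Pb(\nu\ge k)\le(\E\nu)^k/k!$, and $k!\ge k^{k/2}$.
The failure probability is therefore at most $\sum_{k\ge2}32^{-k}=1/992$.

\paragraph{The planted action is often missed.}
Let $G=\{j:\mu_j\le1/2\}$, so that $|G|=1+\nu(0)$.
By the Paley--Zygmund inequality,
\[
 \Pb(\nu(0)>\lambda/2)\ge\frac{\lambda^2}{4(\lambda^2+\lambda)}\ge\frac1{132}.
\]
On this event $|G|\ge2$ and $|G|\ge m^{1/4}/64$, so $|G|^7\ge m^{1/4}$.
Lemma~\ref{lem:curve}(ii) and the monotonicity of $H$ in its first argument then give
\[
 H(|G|,d_m)\ge H(m,d_m)/28\ge V/56\ge192n.
\]
Given $G$ and the means outside $G$, the action $j^*$ is uniform on $G$.
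Lemma~\ref{lem:hidden} yields $\Pb(J\ne j^*)\ge1/528$.

\paragraph{A miss is usually expensive.}
Apply Lemma~\ref{lem:fp} conditionally on $j^*$ and $A$. By Markov's inequality,
\[
 \Pb(J\ne j^*,\ \mu_J<3/4)\le\frac{4(1+2n\tau)}\beta=\frac{64}\Lambda+\frac{128n}V\le2\cdot10^{-4}.
\]
So the instance is admissible and $\mu_J\ge3/4$ with probability at least
\[
 \frac1{528}-\frac1{992}-2\cdot10^{-4}\ge\frac1{2000}.
\]
On this event the gap of $J$ is at least $1/4$.
Summing over rounds, the prior expectation of $\I\{\mu\text{ admissible}\}\Reg_T$ is at least $\min\{T,10^{-6}V\}/8000$.
Some admissible instance has at least this regret.
\end{proof}

\subsection{Proofs of the main theorem and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:priv} the algorithm is $\bar\psi$-private, and hence $\psi$-private.
Let $k$ attain $\cV(\Delta,\bar\psi)$.
Insert Lemmas~\ref{lem:top} and~\ref{lem:rest} into \eqref{eq:clock}; the second lemma is not needed if $k=K$.
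Since $\Delta_{k+1}\le1$, $\cS_T\ge1/2$ and $\Reg_T\le T$, we obtain $\Reg_T\lesssim R_T(\Delta,\bar\psi)$.
Lemma~\ref{lem:curve}(iii) gives (i).
For (ii), take the worse of the instances from Propositions~\ref{prop:stat} and~\ref{prop:low}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pure}]
Use $w_j\le1/\Delta_j$, $\cV\le\log K/\tau$ and $\tau=e^\varepsilon-1\ge\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Take $d_2=\cdots=d_K=a$.
Lemma~\ref{lem:cond} gives $\cS_T\asymp\min\{\log K/a,\sqrt{T\log K}\}$, and the minimum in $\cV$ is attained at $k=1$ or $k=K$.
This proves (i).

In (ii) we have $\psi(p)\asymp\max\{\varepsilon p,\delta\}$.
So $\tau\asymp\varepsilon$ and $N(K)\asymp\varepsilon^{-1}\log\min\{K,\varepsilon/\delta\}$.
If $K\ge\varepsilon/\delta$ this is the claim. Otherwise the expressions in (i) and (ii) are both of order $\log K/\varepsilon$.

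For (iii), consider the curve $\psi_\rho(p)=p\sqrt{\rho\log(e/p)}$, which has $\tau=\sqrt\rho$ and $N(K)\asymp\sqrt{\log K/\rho}$.
Let $p<q$ be the probabilities of an event on two neighboring inputs, and let $\Phi$ be the standard normal distribution function.
Then $\sqrt{2\rho}$-Gaussian DP means $\Phi^{-1}(q)-\Phi^{-1}(p)\le\sqrt{2\rho}$ for all such pairs, and it implies $\rho$-zCDP \cite{drs}.
It suffices to prove the upper bound for the former and the lower bound for the latter.

The function $h=\Phi'\circ\Phi^{-1}$ is concave and symmetric about $1/2$, and $h(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$.
So $h(p)\ge c_0\,p\sqrt{\log(e/p)}$ on $(0,1/2]$ for a universal $c_0>0$.
Run the algorithm with the curve $c_0\psi_\rho$.
Replacing $(p,q)$ by $(1-q,1-p)$ if necessary, assume $p+q\le1$.
Then $\Phi^{-1}(q)-\Phi^{-1}(p)\le(q-p)/h(p)\le\sqrt\rho$.
The algorithm thus satisfies Gaussian DP, and (i) gives the upper bound.

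Conversely, $\rho$-zCDP bounds the R\'enyi divergence of each order $s>1$ by $s\rho$.
Put $\ell=\log(1/p)$.
H\"older's inequality gives $\log(q/p)\le(s-1)\rho+\ell/s$, and the choice $s=1+\sqrt{\ell/\rho}$ yields $q\le pe^{2\sqrt{\rho\ell}}$.
If $\ell\le1/\rho$, then $q-p\le8\psi_\rho(p)$. If $\ell>1/\rho$, then $q\le e^{2-1/\rho}$.
So $\rho$-zCDP implies privacy with the curve $\psi=8\psi_\rho+e^{2-1/\rho}$.
We have $\psi_\rho(p)\ge p$ for $p\le e^{-1/\rho}$, and $\psi_\rho(p)\ge e^{-1/\rho}$ for larger $p$. Hence $\bar\psi\le16\psi_\rho$.
By Lemma~\ref{lem:curve}(iii), $R_T(d,\psi_\rho)\le16R_T(d,\bar\psi)\le48R_T(d,\psi)$.
Theorem~\ref{thm:main}(ii) gives the lower bound.
\end{proof}

\section{Why a Squared Gap Appears}

Without privacy, identifying the best action takes about $\log K/\dmin^2$ rounds.
The regret is only $\log K/\dmin$, because the learner plays nearly optimal actions while it waits.

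A private learner may be unable to do this.
By Lemma~\ref{lem:fp}, picking any good action out of a crowd of similar ones can take about $\log K/\tau$ samples, whatever the rest of the curve looks like.
A relaxed curve helps only once the best actions stand out in the data.
By Lemma~\ref{lem:hidden}, that takes about $H(K,\dmin)$ samples.
Until the earlier of these two times the learner loses a constant per round, so a sample complexity enters the regret directly.

For $(\varepsilon,\delta)$-DP this explains two regimes of Corollary~\ref{cor:flat}.
If $\dmin\le\sqrt\varepsilon$, then even $\delta=\varepsilon/2$ gives no improvement over pure privacy.
If $\sqrt\varepsilon\le\dmin\le\varepsilon\log K/\log(\varepsilon/\delta)$, the optimal horizon-free regret is of order $\log K/\dmin^2$.

\section{Conclusion}

The minimax regret of private stochastic DTOL is a statistical term $\cS_T$ plus a privacy term $\cV$, capped by the horizon.
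For each privacy curve, one algorithm attains this rate for all gap profiles and horizons at once.
Under pure privacy, $\cV$ equals $\log K/(e^\varepsilon-1)$ for every profile, which is why the gaps and the privacy parameter separate in \eqref{eq:cc}.
Under approximate and Gaussian privacy they interact as in \eqref{eq:intro}.
Our optimality statement is minimax over instances with given lower bounds on the gaps. Adaptation to further features of the distribution, such as variances, is not addressed here.

\end{document}
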